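# The Memory Cost of Fully Energy-Efficient Backoff under Jamming

Claude

*Autonomous unpublished manuscript*

**Abstract.** In contention resolution, packets arrive over time at a slotted channel, and each must be sent in a slot that no other packet uses. Bender, Fineman, Gilbert, Kuszmaul, and Young showed that ternary feedback permits constant throughput under adversarial arrivals and jamming, even if each packet sends or listens only polylogarithmically often. We ask how much a packet must *remember* in order to save this energy.

We model a packet as a probabilistic finite automaton with no external clock, designed for inputs with at most $N$ arrivals and jammed slots. For $\ln N\le E\le N$, we prove that constant throughput under jamming with $E$ channel accesses per packet requires $\Omega((\log N/\log E)^2)$ states. We give a protocol that matches this bound for $\ln^{100}N\le E\le N^{1/(\ln\ln N)^2}$ against an adaptive, non-reactive adversary. Thus polylogarithmic energy, with a large enough exponent, takes $\Theta((\log N/\log\log N)^2)$ states. In contrast, $O((\log\log N)^2)$ states suffice for energy $N^\delta$, for any fixed $\delta>0$.

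## 1. Introduction

Backoff protocols let packets share a channel without a coordinator. Part of their appeal is how little a packet has to store. In the Bernoulli form of binary exponential backoff [15], a packet sends with probability $1/w$ and doubles its window $w$ after each failure. It therefore needs only $O(\log N)$ states to cover all windows up to $N$.

*Listening rarely.* Binary exponential backoff does not have constant throughput under adversarial arrivals. Several protocols that do, and that also tolerate jamming, listen to the channel constantly [4, 8]. The Low-Sensing Backoff algorithm of Bender et al. [3] removes this expense. On inputs with $N$ arrivals and jammed slots, with high probability, it has constant throughput and each packet accesses the channel $O(\log^4N)$ times. They call such a protocol **fully energy-efficient**.

*Memory: the ladder of windows.* Low-Sensing Backoff also stores nothing but a window. However, it changes the window by a factor of only $1+\Theta(1/\ln w)$ at a time. A jammed packet therefore climbs through $\Theta(\log^2N)$ values on its way to window $N$, where binary exponential backoff uses $\Theta(\log N)$.

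Is this long ladder a feature of one algorithm, or is it forced? More generally, *how many states does constant throughput require when channel accesses are limited?*

*This paper.* We show that the square is forced. Every fully energy-efficient protocol with constant throughput under jamming needs $\Omega((\log N/\log\log N)^2)$ states, whatever its design, and this many states suffice. Both statements extend to a tight trade-off between memory and energy.

Almost all of this memory is the price of sleeping. With a polynomial energy budget, $O(\log\log\log N)$ bits per packet suffice. Full energy efficiency takes $(2-o(1))\log_2\log N$ bits.

### 1.1. Model

We use the channel model of [3]. In each slot, each packet **sleeps**, **listens**, or **sends**. The last two actions are **channel accesses**.

An unjammed slot is **silent** if nobody sends and **successful** if exactly one packet sends, in which case that packet departs. All other slots are **noisy**. A listener learns which of the three cases occurred, a sender that remains knows that the slot was noisy, and a sleeper learns nothing. There are no identifiers, control messages, or global clock.

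At the start of each slot, an **adaptive adversary** injects packets and decides whether to jam. It knows the whole past, including the packets' states, but not the coin flips of the current slot. In particular, it is not reactive. It has **budget** $M$ if its injections and jammed slots never total more than $M$. A slot is **active** if some packet is present.

*Measuring memory.* A protocol is a probabilistic finite automaton, and every packet runs an independent copy from the same initial state. The state determines the distribution of the next action. The state, action, and feedback determine the distribution of the next state. A packet may change state while it sleeps, and any timer it uses is part of its state. The probabilities are arbitrary real numbers and may depend on a design limit $N$.

A protocol is **$(N,C,E)$-efficient** if the following holds for every $M\le N$ and every adversary with budget $M$: with probability at least $1/2$, there are at most $CM$ active slots and every packet makes at most $E$ accesses. Constant $C$ means constant throughput, with jammed slots credited as in [3].

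### 1.2. Main results

**Theorem 1.1 (Memory lower bound).** *Let $N\ge2$, $C$ and $E$ be positive integers. Put $Q=32CE\lceil\ln N\rceil$ and $m=\lfloor\log_Q(N/16)\rfloor$. If $m\ge2$, then every $(N,C,E)$-efficient protocol has at least $(m-1)(m-2)/2$ states. This holds even if efficiency is required only against adversaries that inject all packets in the first slot and jam a fixed initial segment.*

**Theorem 1.2 (Memory upper bound).** *There is an absolute constant $C$ with the following property. Fix $c\ge1$, let $N$ be sufficiently large, and let $\ln^{100}N\le E\le N$. There is a protocol with*

$$O\!\left(\Big(\frac{\log N}{\log E}\Big)^2+\frac{\log N}{\log E}\,(\log\log N)^2\right)$$

*states such that, against every adaptive adversary with budget $M\le N$, with probability at least $1-4^{-M}-N^{-c}$, there are at most $CM$ active slots and every packet makes at most $E$ accesses.*

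The lower bound needs only success probability $1/2$, while the upper bound holds with high probability in $M$. Together they give the following.

**Corollary 1.3 (Tight trade-off).** *Fix a sufficiently large constant $C$. For $\ln^{100}N\le E\le N^{1/(\ln\ln N)^2}$, the least number of states of an $(N,C,E)$-efficient protocol is $\Theta((\log N/\log E)^2)$. For $E=N^\delta$ with fixed $0<\delta\le1$, it is $O((\log\log N)^2)$.*

In the tight range, then, the best energy achievable with $s$ states is $N^{\Theta(1/\sqrt s)}$. Unlike Low-Sensing Backoff, our protocol is built for a given $N$. Its polylogarithmic energy bound also has a much larger exponent, which we have not tried to optimize.

## 2. Related Work

*Robustness and energy efficiency.* Constant throughput under adversarial arrivals and jamming was obtained by Bender, Fineman, Gilbert, and Young [4], and with a better constant by Chang, Jin, and Pettie [8]. Our closest predecessor is [3], which adds efficient listening. Without jamming, control messages allow $O(\log\log^*N)$ expected accesses [5]. Jiang and Zheng [13] prove bounds on sending cost without collision detection. See [2] for a survey. We know of no earlier trade-off between energy and the number of states in this setting.

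*Finite-state devices.* Park and van der Schaar [18] study medium access with bounded memory for a fixed set of users. Gilbert and Newport [10] determine the number of states needed for leader election in single-hop beeping networks, in terms of the error bound and the precision of the probabilities. Their nodes access the channel in every round. Their idea that a crowd can hold information that no single node can store also underlies our batch procedure.

*Counters and timers.* Our timer is a coarse approximate counter [16], in the two-register form of Nelson and Yu [17]. That a reliable timer needs many states is known in several forms, for a single time scale [1, 11] and for approximate counting [17]. The bounds of [17] determine the number of bits up to a constant factor, which does not separate $\log N$ states from $\log^2N$ states. Our lower bound has to show that the costs of different time scales add up. For this we use the matrix-forest theorem [9].

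*Other borrowed tools.* We separate batches with a busy tone, following [4]. Within a batch we combine splitting [6], a search over exponents in the style of Willard [19], and multiplicative updates as in [8].

## 3. Forgetful Backoff Algorithm

The protocol has the following parameters:

$$R=\lceil E^{1/50}\rceil,\qquad d=\Big\lceil\frac{(c+5)\ln N}{\ln R}\Big\rceil,\qquad \tau_j=R^{4j+16},\qquad r_j=R^{-4j-5},\qquad q=R^{-20}.$$

For large $N$ we have $R\ge\ln^2N$ and $6\le d\le R$.

Each packet has a **timer**, consisting of a **class** $j\in\{1,\dots,d\}$ and a count in $\{0,\dots,d-1\}$. At the end of each slot, a timer in class $j<d$ ticks with probability $1/(R\tau_j)$. The $d$-th tick moves it to class $j+1$ with count $0$. A **reset** puts it in class $1$ with count $0$. After updating its timer, the packet changes mode as shown in Figure 1.

> **Figure 1: Forgetful Backoff.** A new packet starts in WAIT with a reset timer.
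>
> **WAIT.** Listen.
> - On a double silence, reset and enter BATCH.
> - If the slot is not silent and the class is at least $3$, enter DOZE.
>
> **BATCH.** Follow Figure 2. If the class reaches $3$, enter DOZE.
>
> **DOZE** (in class $j$). Access the channel with probability $r_j$. Given an access, send with probability $q$ and otherwise listen. Such a send is a **probe**.
> - On hearing silence, enter WATCH.
>
> **WATCH.** Listen.
> - On a success, return to DOZE.
> - On a double silence, reset and enter BATCH.
> - Otherwise, with probability $R^{-18}$, reset and enter WAIT. This is a **timeout**.
>
> A **double silence** is two consecutive silent slots, each heard in WAIT or WATCH.

Packets that enter BATCH together are the **members** of a **batch**. Let $k=\lceil\log_2\log_2N\rceil$, let $K$ be the least power of two that is at least $\ln^2N$, and let $p_i=2^{-2^{i-1}-1}$.

The members share a **level** $\ell\in\{0,\dots,k\}$, and each has its own **rank** in $\{\ell,\dots,k\}$. Both start at $k$. The members of rank $\ell$ form the **current set**.

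> **Figure 2: The batch procedure.** Time is cut into frames of six slots. All members send in slots 1, 3 and 5, the **tones**. Slots 2, 4 and 6 are the signals STOP, A and B. In a signal, members that do not send listen. The first frame is a split frame.
>
> **Every frame.** Members in class $1$ send in STOP. If STOP is silent, all members move to class $3$ with count $0$ and enter DOZE.
>
> **Split frame** ($\ell\ge1$). Each member of the current set sends with probability $1/K^2$ in A and with probability $p_\ell/K^2$ in B. At the end of the frame:
> - If A was silent, start a drain at this level.
> - Otherwise **descend**. If B was silent, the whole current set takes rank $\ell-1$. If not, each of its members does so independently with probability $p_\ell$. Then $\ell$ decreases by one. If now $\ell=0$, start a drain, and otherwise run a split frame.
>
> **Drain frame.** When a **drain** starts, members of the current set put $x=1$.
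> - In A, each of them sends with probability $2^{-x}$. Then $x$ decreases by one if A was silent and increases by one otherwise, staying within $[1,\log_2(2K^4)]$.
> - In B, all of them send. If B is silent, **return**: $\ell$ increases by one and a split frame follows. Otherwise the drain continues.

Every remaining member learns whether each signal was silent. Hence the members agree on $\ell$ and on the frame type, and the current set agrees on $x$.

## 4. Technical Overview

### 4.1. Why the number of states is a square

Suppose that $n$ packets are jammed for up to $n$ slots. One packet that then sleeps for much longer than $n$ slots ruins the throughput. So each packet may take such a sleep with probability at most about $1/n$. If the jamming lasts a factor $\mathrm{poly}(E)$ longer, the energy bound forces the same sleep to have constant probability.

A Markov chain needs about $\log n/\log E$ states to raise a probability this sharply. It must do so at about $\log N/\log E$ different scales $n$. We show that all scales draw on the degree of one polynomial, the characteristic polynomial of the chain, so their costs add.

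### 4.2. Sleeping with only a timer

The timer already uses $d^2$ states, so a sleeper can afford only $O(1)$ further bits. It can also forget, by resetting its timer. It should do so when the channel is unused. But a channel in productive use also has many silent slots, and resetting after each would waste energy.

A packet that hears silence therefore watches for a success, which is evidence that the channel is in use. Jamming cannot create a success. Injecting a packet does not help the adversary either: the newcomer first needs a double silence, and that also makes the watcher join its batch.

Probes provide the remaining control. They limit how often one packet can start a watch, and how many packets can watch at once.

### 4.3. Proof organization

Section 5.2 proves Theorem 1.1. Section 5.3 shows that probes disturb few slots. Sections 5.4 and 5.5 count the active slots inside and outside batches. Section 5.6 combines these counts and bounds energy and memory.

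## 5. Analysis

### 5.1. Preliminaries

We use the following standard martingale bounds; see [7, 12, 14].

**Fact 5.1 (Concentration).** *Let $Y_1,\dots,Y_n$ be an adapted sequence, and let $\mu_t$ be the conditional mean of $Y_t$ given the past.*

*(a) If $Y_t\in[0,1]$, then for every $\mu>0$,*

$$\Pr\Big[\sum Y_t\ge2\mu,\ \sum\mu_t\le\mu\Big]\le e^{-\mu/3},\qquad \Pr\Big[\sum Y_t\le\mu/2,\ \sum\mu_t\ge\mu\Big]\le e^{-\mu/8}.$$

*(b) If $|Y_t|\le a$, then $\Pr[\,|\sum(Y_t-\mu_t)|\ge\varepsilon n\,]\le2e^{-\varepsilon^2n/(8a^2)}$.*

The next fact follows from the matrix-forest theorem [9]. We include a direct proof.

**Fact 5.2 (Nonnegative coefficients).** *Let $P$ be a stochastic $s\times s$ matrix and let $L=I-P$. Then $\det(xI+L)$ and all entries of $\operatorname{adj}(xI+L)$ are polynomials in $x$ with nonnegative coefficients.*

*Proof.* Write $L_S$ for a principal submatrix. For $x>0$, the matrix $xI+L_S$ has the nonnegative inverse $\sum_{t\ge0}P_S^t/(1+x)^{t+1}$. Its determinant is therefore nonzero for all $x>0$, and hence positive. Letting $x\to0$ shows that $\det L_S\ge0$ and $\operatorname{adj}L_S\ge0$.

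Now $\det(xI+L)=\sum_Sx^{s-|S|}\det L_S$ is an identity in the entries of $L$. Differentiating it with respect to $L_{ji}$ gives $\operatorname{adj}(xI+L)_{ij}=\sum_{S\ni i,j}x^{s-|S|}(\operatorname{adj}L_S)_{ij}$. ∎

### 5.2. The memory lower bound

Fix an $(N,C,E)$-efficient protocol with $s$ states. When every slot is jammed, a packet's state is a Markov chain with some transition matrix $P$. Let $g_W(t)$ be the probability that such a packet, injected in slot $1$, sleeps throughout slots $t+1,\dots,t+W$.

For $x>0$, let $G_x$ be an independent random time with $\Pr[G_x=t]=x/(1+x)^{t+1}$ for $t\ge0$. Its mean is $1/x$. Define

$$f_W(x)=\mathbb E\,g_W(G_x),\qquad D(x)=\det((1+x)I-P).$$

**Lemma 5.3 (Long sleeps go from rare to common).** *Let $2\le j\le m$, $x=Q^{-j}$, $n=2\lceil\ln N\rceil Q^{j-1}$ and $W=2Cn$. Then $f_W(Qx)\le2/n$ and $f_W(x)\ge1/4$.*

*Proof.* We have $W=Q^j/(8E)$ and $Q^j\le N/16$, so $2n\le W\le N/2$.

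Fix $t\le n$. Inject $n$ packets in slot $1$ and jam the first $t$ slots. This adversary has budget $2n$. Sleepers receive no feedback, so the packets sleep throughout slots $t+1,\dots,t+W$ independently, each with probability $g_W(t)$. If any of them does, there are more than $2Cn$ active slots. Hence $(1-g_W(t))^n\ge1/2$, which gives $g_W(t)\le1/n$. Since $Qx\le1$,

$$f_W(Qx)\le\frac1n+\Pr[G_{Qx}>n]\le\frac1n+e^{-Qxn/2}\le\frac1n+\frac1N\le\frac2n.$$

Next inject one packet and jam the first $N-1$ slots. With probability at least $1/2$, it makes at most $E$ accesses in those slots. In that case at most $EW$ values of $t$ have one of these accesses in $t+1,\dots,t+W$. Each value of $G_x$ has probability at most $x$. By Markov's inequality, $\Pr[G_x+W\ge N]\le2/(xN)\le1/8$. Therefore $f_W(x)\ge1/2-xEW-1/8=1/4$. ∎

**Lemma 5.4 (A sharp change in $f_W$ bends $D$).** *For all $W$ and $x>0$,*

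$$f_W(x)^2\,D(x)^2\le f_W(Qx)\,D(Qx)\,D(x/Q).$$

*Proof.* Let $\pi$ be the row vector of the initial state. Let $h$ be the column vector giving, for each state, the probability of sleeping for the next $W$ slots. Then $g_W(t)=\pi P^th$, and so

$$f_W(x)=x\,\pi\,((1+x)I-P)^{-1}h.$$

By Fact 5.2, $A=f_WD$ is a polynomial with nonnegative coefficients. The Cauchy–Schwarz inequality gives $A(x)^2\le A(Qx)A(x/Q)$. The lemma follows because $f_W(x/Q)\le1$. ∎

*Proof of Theorem 1.1.* Let $\rho_j=D(Q^{1-j})/D(Q^{-j})$. Since $D$ has degree $s$ and nonnegative coefficients, $1\le\rho_j\le Q^s$. For $2\le j\le m$, Lemmas 5.3 and 5.4 give

$$\frac{\rho_j}{\rho_{j+1}}\ge\frac{(1/4)^2}{2/n}=\frac n{32}\ge Q^{j-2}.$$

The polynomial $D$ does not depend on $W$, so these inequalities telescope:

$$Q^s\ge\frac{\rho_2}{\rho_{m+1}}\ge Q^{(m-1)(m-2)/2}.\qquad∎$$

### 5.3. Timers, watchers, and probes

We turn to Theorem 1.2. Fix an adversary with budget $M\le N$. We number only the active slots, and we cut the execution off after $T=CM$ of them. All counts refer to this truncated execution. We will show that it has fewer than $T$ slots, so that the cutoff is never reached.

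*Conventions.* The absolute constants $\varepsilon>0$ and $C$ are chosen in Section 5.6, and $N$ is large in terms of $\varepsilon$, $C$ and $c$. In particular $T\le N^2$. A count is **small** if it is $O(M+\varepsilon T)$, with a hidden constant independent of $\varepsilon$, $C$ and $c$. The past of a slot includes the adversary's decisions for that slot.

Each lemma below holds outside the failure events excluded in its proof and in earlier proofs. These events are of three kinds:

- one event of probability at most $N^{-c-1}$, in Lemma 5.5;
- four failures of Fact 5.1(b), each applied with $n=T$ and an absolute bound $a$;
- polynomially many **negligible** events, each of probability $e^{-\Omega(\ln^2N)}$.

An **alert period** of a packet is a maximal period in WAIT or BATCH. A **nap** is a maximal period in DOZE or WATCH. A **watch** is a maximal period in WATCH. The **flux** $F_t$ is the sum of the access probabilities of the packets that are in DOZE in slot $t$.

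**Lemma 5.5 (Timers are reliable).**

*(a) A class $j$ that ends by ticks lasts at least $\tau_j$ slots. No timer stays in class $j$ for more than $R^3\tau_j$ slots without a reset.*

*(b) Every nap starts at least $\tau_1$ slots after the packet's last reset. A packet napping in class $j$ was last reset at least $\tau_{j-2}=R^3/r_j$ slots ago.*

*(c) Each nap contributes at most $R^{15}$ to $\sum_tF_t$.*

*(d) Every watch lasts at most $R^{19}$ slots.*

*Proof.* For (a), the probability of $d$ ticks in $\tau_j$ slots is at most $\binom{\tau_j}{d}(R\tau_j)^{-d}\le R^{-d}\le N^{-c-5}$. We take a union bound over at most $N^4$ choices of packet, class and starting slot. For $j<d$, the expected number of ticks in $R^3\tau_j$ slots is $R^2\ge2d$, so having fewer than $d$ is negligible. For $j=d$ the upper bound holds because $T\le\tau_d$.

For (b), a packet must finish class $1$ by ticks before it naps. This is true even when it leaves a batch through STOP, since a member in class $1$ sends in STOP. A packet in class $j\ge4$ has also finished class $j-1$ by ticks.

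For (c), there are no resets during a nap, so its contribution is at most $\sum_{j=3}^d r_jR^3\tau_j\le dR^{14}$.

For (d), a watch ends in each slot with probability at least $R^{-18}$. It therefore survives $R^{19}$ slots with probability at most $e^{-R}$. ∎

Call a batch **long** if it lasts at least $\tau_1$ slots, and **cut** if it is running in slot $T$.

**Lemma 5.6 (Batches do not overlap).** *At most one batch has members in any slot. There are at most $T/R^{20}$ long batches. In a batch that is neither long nor cut, every member succeeds.*

*Proof.* A batch starts immediately after two silent slots. An earlier batch that still has members would have sent a tone in one of them. This proves the first claim, which implies the second. The third follows from Lemma 5.5(b), because members reset when they join. ∎

**Lemma 5.7 (Few watchers).** *There are never more than $R^{22}$ packets in WATCH, and no slot has more than $2R^4$ timeouts.*

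*Proof.* Let $v_t$ be the number of dozing packets that access slot $t$. The event that $v_t>R/q$ and the slot is silent has probability at most $e^{-R}$, and we exclude it. Define

$$Y_t=\begin{cases}0&\text{if slot $t$ is successful,}\\ e^{v_tq/R}&\text{if slot $t$ is silent and } v_t\le R/q,\\ 1&\text{otherwise.}\end{cases}$$

Condition on the past, on the actions of the packets not in DOZE, and on $v_t=v$. If the slot is jammed, or one of those packets sends, or $v=0$, or $v>R/q$, then $Y_t\le1$. Otherwise

$$\mathbb E\,Y_t-1=(1-q)^v\,(e^{vq/R}-1)-vq(1-q)^{v-1}\le0,$$

because $e^{vq/R}-1\le2vq/R\le vq$. So the product of the $Y_t$ over a fixed interval has mean at most $1$. Outside negligible events, it is below $e^R$ for every interval.

A success ends all watches. Hence all current watches began in an interval with no success, and each contributes a factor $e^{q/R}$ to that interval's product. There are thus at most $R^2/q=R^{22}$ of them. The expected number of timeouts in a slot is then at most $R^4$, and Fact 5.1(a) gives the second claim. ∎

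A slot is **disturbed** if it is jammed or contains a probe.

**Lemma 5.8 (Few disturbed slots).** *The number of disturbed slots is small.*

*Proof.* Every nap follows an alert period. That period began with an arrival, with a timeout, or with a watcher joining a batch. In the last case the batch is long, by Lemma 5.5(b). By Lemmas 5.6 and 5.7, the number of naps is at most

$$M+2R^4T+R^{22}\cdot T/R^{20}\le3R^4T.$$

Lemma 5.5(c) now gives $\sum_tqF_t\le3T/R\le\varepsilon T$. Given the past, slot $t$ contains a probe with probability at most $qF_t$. By Fact 5.1(b), at most $2\varepsilon T$ slots contain one. At most $M$ slots are jammed. ∎

### 5.4. Counting slots inside batches

A frame is **early** if some member is in class $1$ when it starts, and **late** otherwise. The early frames are a prefix of the batch. By Lemma 5.5(a), they end within $R^3\tau_1+6<\tau_2$ slots. During them, a member therefore leaves only by succeeding, unless a silent STOP ends the whole batch.

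No member sends in the STOP signal of a late frame. So each late frame contains a disturbed slot or is the last frame of its batch. It remains to count early frames, and the following definitions refer only to them.

A **call** at level $i$ runs from a descent to level $i$ until the matching return, or until the early frames end. Each batch also begins with a **root call** at level $k$. The members of a call or a drain are the current set at its start, and their number is its **size**. It is **cleared** if all its members succeed while it runs.

A return requires an empty current set. By induction on the level, every call or drain that ends with a return is therefore cleared. So a batch has at most $k$ uncleared non-root calls and at most one uncleared drain. A batch that is neither long nor cut has only early frames, and by Lemma 5.6 all its calls and drains are cleared.

**Lemma 5.9 (Drains start with few packets).** *Every drain has size at most $2K^4$.*

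*Proof.* Let $U_i=K^42^{2^i}$, so that $U_k\ge N$, $U_0=2K^4$ and $p_iU_i=U_{i-1}/2$. We show by downward induction that calls at level $i$ have size at most $U_i$.

Consider a descent from level $i$. If the current set has more than $U_{i-1}$ members, then B is silent with probability at most $\exp(-U_{i-1}p_i/K^2)=e^{-K^2/2}$. If B is not silent, the new call is a sample with mean size at most $U_{i-1}/2$. It exceeds $U_{i-1}$ with negligible probability. This completes the induction and covers drains at level $0$.

A drain at a higher level follows a silent A. If the current set has more than $2K^4$ members, A is silent with probability at most $e^{-2K^2}$. ∎

**Lemma 5.10 (Few calls).** *The number of batches and the number of calls are small.*

*Proof.* By Lemma 5.6 there are at most $M+T/R^{20}+1$ batches, and hence root calls.

Consider non-root calls of size at least $K$. Each success occurs during at most $k$ of them, so at most $kM/K\le M$ are cleared. Long batches contain at most $kT/R^{20}\le\varepsilon T$ uncleared ones. The cut batch contains at most $k$ more, and if it contains any, then $k\le K\le M$.

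It remains to count non-root calls of size less than $K$. A **false alarm** is a signal A or B of a split frame in which some member sends, although the expected number of sending members is at most $3/K$. Each slot is a false alarm with conditional probability at most $3/K\le\varepsilon$. By Fact 5.1(b), there are at most $2\varepsilon T$ false alarms.

Take a descent from level $i$ that creates a call of size less than $K$. Signal A of that frame was not silent.

- If B was silent, the new call is the whole current set. That set had at most $K+3\le3K$ members at A. So A was disturbed or was a false alarm.
- If B was not silent, let $b$ be the size of the current set after B. When $bp_i\ge2K$, a sample smaller than $K$ is negligible, so we may assume $bp_i<2K$. The expected number of sending members in B was then at most $(b+1)p_i/K^2\le3/K$. So B was disturbed or was a false alarm.

Lemma 5.8 completes the count. ∎

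A **batch slot** is a slot in which some batch has members.

**Lemma 5.11 (Few batch slots).** *The number of batch slots is small.*

*Proof.* We count frames. The number of late frames and last frames is small by Lemmas 5.8 and 5.10. Every other split frame starts a call or starts the only drain of a call, so their number is small too.

Call an early drain frame **proper** if its current set is nonempty at signal A. In an improper drain frame, no member sends in B. Such a frame is disturbed or is the last frame of its call. So only the proper frames remain.

Consider signal A of a proper frame, with current set of size $b$. By Lemma 5.9, $1\le b\le2K^4$. Let $x$ and $x'$ be the exponent before and after the signal. Put $\beta=12e^8$ and

$$\Delta=|x'-\log_2b|-|x-\log_2b|,\qquad Z=\Delta-\beta\,\mathbf 1[\text{a member succeeds in A}]-2\cdot\mathbf 1[\text{A is disturbed}].$$

We claim that $Z$ has conditional mean at most $-1/2$. Given the past, disturbance is independent of the members' coins, so we may condition on it. If A is disturbed, then $Z\le-1$. Otherwise let $y=b2^{-x}$. There are three cases.

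- If $y>4$, then $x$ is below its maximum. With probability at least $1-e^{-4}$, the signal is not silent and $\Delta=-1$.
- If $y<1/8$, then $x>1$. With probability at least $7/8$, the signal is silent and $\Delta=-1$.
- If $1/8\le y\le4$, a member succeeds with probability at least $ye^{-2y}\ge e^{-8}/8$, since $2^{-x}\le1/2$. The mean of $Z$ is at most $1-3/2$.

Since $\Delta\le1$ always, the claim holds in each case. Let $n_p$ be the number of proper frames. We apply Fact 5.1(b) to the sequence that equals $Z+1/2$ in these signals and $0$ in all other slots. It gives

$$n_p/2\le\varepsilon T+\beta M+2\cdot\#\{\text{disturbed slots}\}-\sum\Delta.$$

In a drain of size $b_0\ge1$, the quantity $|x-\log_2b|$ is initially at most $1+\log_2b_0$. Since $b$ never increases, changes in $b$ add at most $\log_2b_0$ to it in total. So the drain contributes at most $1+2\log_2b_0$ to $-\sum\Delta$.

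The number of drains is small by Lemma 5.10. The sum of $\log_2b_0$ is at most $M$ over cleared drains. It is at most $(T/R^{20})\log_2N\le\varepsilon T$ over the uncleared drains of long batches, and at most $M$ for that of the cut batch. Hence $n_p$ is small. ∎

### 5.5. Counting slots outside batches

A **gate slot** is a non-batch slot in which some packet is in WAIT or WATCH. In every remaining active slot, all packets are in DOZE. If such a slot is unjammed, we call it **crowded** when $F_t>1$ and **quiet** when $F_t\le1$.

**Lemma 5.12 (Few gate slots and crowded slots).** *The numbers of gate slots and crowded slots are small.*

*Proof.* An undisturbed non-batch slot is silent, and no packet moves from WAIT or WATCH to DOZE after a silent slot. So if $t\le T-2$ is a gate slot, then either one of $t,t+1$ is disturbed, or one of $t+1,t+2$ is a batch slot. By Lemmas 5.8 and 5.11, the number of gate slots is small.

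Suppose that some packet accesses a crowded slot $t<T$. Then either $t$ contains a probe, or $t$ is silent and some packet is in WATCH in slot $t+1$. So the number of accessed crowded slots is small. Given the past, a crowded slot is accessed with probability at least $1-1/e>1/2$. By Fact 5.1(b), the number of all crowded slots is small. ∎

The next lemma shows that the adversary cannot cheaply keep a packet asleep, even though it sees each watch begin.

**Lemma 5.13 (A nap contains few quiet slots).** *If packet $u$ is napping in class $j$ in some slot, then its nap up to that slot contains at most $R^2/r_j$ quiet slots.*

*Proof.* A **trial** of $u$ is a quiet slot in which $u$ listens and nobody sends. Each trial starts a watch. A trial in slot $t$ **fails** if this watch ends within $R^{19}$ slots because of a successful probe from a nap that was already running in slot $t$.

*Trials rarely fail.* The naps running in slot $t$ have total access probability $F_t\le1$, and the class never decreases within a nap. Given the history through slot $t$, the trial therefore fails with probability at most $qR^{19}=1/R$. Its outcome is decided before the next trial of $u$. So for a fixed starting slot, the next $R$ trials of $u$ all fail with probability at most $R^{-R}$, which is negligible.

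*A trial that does not fail ends the nap.* Suppose that $u$ returns to DOZE after a trial in slot $t$. By Lemma 5.5(d), it heard a success by slot $t+R^{19}$. We identify the sender.

In slot $t$ all packets were in DOZE. A later batch can thus start only after two consecutive silent slots following $t$. If $u$ is still watching, it hears both and joins that batch. So the success was not by a batch member, and it must have been a probe.

A nap that starts after $t$ follows a reset made after $t$. By Lemma 5.5(b), it starts at least $\tau_1>R^{19}$ slots later. So the probe came from a nap that was running in slot $t$, and the trial failed.

It follows that every nap contains at most $R$ trials.

*Quiet slots produce trials.* Fix $j$ and the first slot of the nap. While the class of $u$ is at most $j$, each quiet slot is a trial with conditional probability at least $r_j(1-q)(1-qF_t)\ge r_j/2$. By Fact 5.1(a), outside a negligible event, $R^2/r_j$ quiet slots would produce more than $R^2/4>R$ trials. ∎

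**Lemma 5.14 (Few quiet slots).** *There are at most $T/R$ quiet slots.*

*Proof.* For each quiet slot $t$, choose a packet $u$ that is present, and let $j$ be its class. Let $I_t$ be the interval from its last reset through slot $t$. By Lemma 5.5(b), $|I_t|\ge R^3/r_j$. No slot is quiet while $u$ is alert, so by Lemma 5.13 at most a $1/R$ fraction of $I_t$ is quiet.

Select $I_t$ for the last quiet slot $t$, and repeat on the slots before that interval. The selected intervals are disjoint and cover all quiet slots. ∎

### 5.6. Throughput, energy, and memory bounds

**Lemma 5.15 (Channel accesses).** *Every packet makes at most $E$ accesses.*

*Proof.* Suppose that a dozing packet accesses an unjammed slot in which no other packet sends. It succeeds with probability $q$ and otherwise starts a watch. Every watch starts in this way. So a packet has more than $R/q=R^{21}$ watches with probability at most $e^{-R}$, and we exclude this event. The packet then has at most $R^{21}+1$ alert periods and at most as many naps.

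By Lemma 5.5(a), an alert period lasts at most $2R^3(\tau_1+\tau_2)+2\le3R^{27}$ slots. A watch lasts at most $R^{19}$ slots. By Lemma 5.5(c), the packet's access probabilities in DOZE sum to at most $2R^{36}$. By Fact 5.1(a), it makes at most $4R^{36}$ accesses in DOZE, outside a negligible event. The total is at most

$$(R^{21}+1)(3R^{27}+R^{19})+4R^{36}\le R^{49}\le E.\qquad∎$$

*Proof of Theorem 1.2.* Every active slot is a batch slot, a gate slot, jammed, crowded, or quiet. By Lemmas 5.11, 5.12 and 5.14, the truncated execution has at most $C_0(M+\varepsilon T)$ slots, for an absolute constant $C_0$.

Put $\varepsilon=1/(2C_0)$. Choose an integer $C>2C_0$ so large that the four applications of Fact 5.1(b) fail with total probability at most $4^{-M}$. This is possible because each fails with probability at most $2e^{-\Omega(\varepsilon^2CM)}$. The other failure events have total probability at most $N^{-c}$.

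Outside these events there are at most $C_0M+T/2<T$ active slots. The cutoff is therefore never reached, and Lemma 5.15 applies to the whole execution.

It remains to count states. In WAIT, DOZE and WATCH, a packet stores its timer and $O(1)$ bits, which takes $O(d^2)$ states. In BATCH its timer has only $2d$ possible values. It also stores $O(1)$ bits about the frame, the level $\ell$, and one more number. That number is $x$ if it belongs to a current set that is being drained, and its rank otherwise. Since $\log K=O(k)$, this takes $O(dk^2)$ states. Finally, $d=O(\log N/\log E)$ and $k=O(\log\log N)$. ∎

## 6. Conclusion and Future Work

Under jamming, a constant-throughput protocol pays for its energy savings in memory. For $\ln^{100}N\le E\le N^{1/(\ln\ln N)^2}$, the price of $E$ accesses per packet is $\Theta((\log N/\log E)^2)$ states. In particular, the number of rungs below $N$ on the ladder of Low-Sensing Backoff is within a factor $O((\log\log N)^2)$ of the number of states that every fully energy-efficient protocol needs.

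Both ends of the trade-off remain open. We do not know whether the lower bound can be matched with $O(\log^4N)$ accesses, or whether $O((\log\log N)^2)$ states is optimal when energy is unrestricted.

Our lower bound uses jamming to keep the packets independent. On an unjammed channel, a crowd might tell its members how long to sleep, and fewer states might suffice. In the other direction, our protocol relies on the adversary not seeing a probe before it decides to jam. It would be interesting to know whether a reactive adversary, with energy averaged as in [3], forces more memory.

## References

1. D. Aldous and L. Shepp. The least variable phase type distribution is Erlang. *Stochastic Models* 3, 1987.
2. I. Banicescu, T. Chakraborty, S. Gilbert, and M. Young. A survey on adversarial contention resolution. arXiv:2403.03876.
3. M. A. Bender, J. T. Fineman, S. Gilbert, J. Kuszmaul, and M. Young. Fully energy-efficient randomized backoff: Slow feedback loops yield fast contention resolution. *PODC*, 2024. arXiv:2302.07751.
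4. M. A. Bender, J. T. Fineman, S. Gilbert, and M. Young. How to scale exponential backoff: Constant throughput, polylog access attempts, and robustness. *SODA*, 2016.
5. M. A. Bender, T. Kopelowitz, S. Pettie, and M. Young. Contention resolution with log-logstar channel accesses. *STOC*, 2016.
6. J. Capetanakis. Tree algorithms for packet broadcast channels. *IEEE Trans. Inform. Theory* 25, 1979.
7. K. Azuma. Weighted sums of certain dependent random variables. *Tôhoku Math. J.* 19, 1967.
8. Y.-J. Chang, W. Jin, and S. Pettie. Simple contention resolution via multiplicative weight updates. *SOSA*, 2019.
9. P. Chebotarev and R. Agaev. Forest matrices around the Laplacian matrix. *Linear Algebra Appl.* 356, 2002.
10. S. Gilbert and C. Newport. The computational power of beeps. *DISC*, 2015. arXiv:1508.03859.
11. Y. Hitron and M. Parter. Counting to ten with two fingers: Compressed counting with spiking neurons. arXiv:1902.10369.
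12. W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 1963.
13. Y. Jiang and C. Zheng. Robust and optimal contention resolution without collision detection. arXiv:2111.06650.
14. W. Kuszmaul and Q. Qi. The multiplicative version of Azuma's inequality, with an application to contention analysis. arXiv:2102.05077.
15. R. M. Metcalfe and D. R. Boggs. Ethernet: Distributed packet switching for local computer networks. *Comm. ACM* 19, 1976.
16. R. Morris. Counting large numbers of events in small registers. *Comm. ACM* 21, 1978.
17. J. Nelson and H. Yu. Optimal bounds for approximate counting. *PODS*, 2022. arXiv:2010.02116.
18. J. Park and M. van der Schaar. Medium access control protocols with memory. arXiv:0906.0531.
19. D. E. Willard. Log-logarithmic selection resolution protocols in a multiple access channel. *SIAM J. Comput.* 15, 1986.
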